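\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{Trace}

\begin{document}
\title{Short Proofs for Localized Data-driven\\ Consensus Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three
leader-follower consensus theorems of Chang, Jiao, and Li
(arXiv:2401.12707) for identical, unknown, discrete-time linear agents.
Their noise-free theorem assumes full-rank data and an invertible input
matrix. We show that, in this setting, the local semidefinite programs
all have the same optimal gain, whatever the local data and weights. The
theorem follows in a few lines, together with a necessary and sufficient
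condition for consensus. Their noisy-data theorem, which concerns
quadratically bounded noise and undirected links among followers,
reduces to one congruence of its linear matrix inequality. Their theorem
on full-rank, noise-free data of the leader reduces to one orthogonal
projection. In the last two cases the graph has a spanning tree rooted
at the leader, as in the original statements. Only elementary linear
algebra is used.
\end{abstract}

\section{Introduction}

Data-driven control seeks feedback laws that can be computed from
measured trajectories when no model is available. Building on the
fundamental lemma \cite{Willems}, De Persis and Tesi \cite{DePersis}
expressed stabilization and linear quadratic regulation as semidefinite
programs in the data. The informativity framework \cite{Informativity}
asks which data suffice for such a design, and the matrix S-lemma
\cite{Slemma} answers this question for quadratic stabilization under a
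quadratic noise bound.

For networks, a standard model-based approach is to place the graph
eigenvalues in a consensus region \cite{Region}, which in discrete time
can be obtained from a Riccati equation \cite{Movric}. Data-based
results include output synchronization \cite{Jiao}, self-triggered
consensus \cite{Self}, and distributed stability certification from
local data \cite{Malladi}.

Chang, Jiao, and Li \cite{CJL} proposed a \emph{localized} design, in
which every agent derives a gain from its own samples and the gains are
then synchronized over the network. They state one main theorem for each
of three settings: noise-free data (Theorem~3 there), noisy data
(Theorem~4), and data of the leader only (Theorem~5). Their proof of the
first combines two optimization characterizations of a Riccati equation,
a modified Riccati equation for the gain dynamics, a Lyapunov estimate
for the averaged gain, and a perturbation lemma. The second uses a
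robust stability lemma \cite{Xie} and the matrix S-procedure. The third
uses the same Riccati characterizations and the synchronization theorem
of \cite{Movric}. We know of no simpler earlier proofs. All statements,
numbers, and comparisons below refer to the arXiv text \cite{CJL}; the
full text of the journal version \cite{CJLjournal} was not available to
us.

We prove all three theorems at full strength without appealing to these
results. The contributions are as follows.
1) For full-rank noise-free data and an invertible input matrix, we
solve the local programs by inspection. The optimal gains coincide, so
there is nothing to synchronize, and the closed loop is a single
Kronecker product. This proves \cite[Theorem~3]{CJL} and sharpens its
sufficient condition to an exact one.
2) For noisy data, we exhibit one matrix that transforms the linear
matrix inequality (LMI) of \cite[Theorem~4]{CJL} into the required
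Lyapunov inequality.
3) For the leader's data, we obtain \cite[Theorem~5]{CJL} from an
orthogonality relation that is read off from optimality.
The individual tools are classical and are credited where they appear.

Sections \ref{sec:free}, \ref{sec:noisy}, and \ref{sec:leader} treat the
three settings in this order. Section \ref{sec:ex} works out two
examples, and Section \ref{sec:end} closes the paper.

\emph{Notations}: $\rho(\cdot)$ is the spectral radius,
$\sigma_{\max}(\cdot)$ the largest singular value, $\otimes$ the
Kronecker product, and $M^H$ the conjugate transpose of $M$. A matrix
inequality includes the requirement that both sides be Hermitian. A
matrix $M$ is Schur stable if $\rho(M)<1$. We use two textbook facts
without comment. First, $M$ is Schur stable if $M^HPM<P$ or $MPM^H<P$
for some $P>0$ (test on an eigenvector). Second, the spectrum of
$I\otimes A+L\otimes C$ is the union of the spectra of $A+\lambda C$
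over the eigenvalues $\lambda$ of $L$ (triangularize $L$).

\section{Localized Consensus with Noise-free Data}\label{sec:free}

\subsection{Problem formulation}

A leader, labeled $0$, and $N$ followers obey
\begin{equation}\label{eq:agents}
x_i(t+1)=Ax_i(t)+Bu_i(t),\quad i=0,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$, and $A,B$ unknown. In
closed loop $u_0=0$. Let $\tilde x$ be the stack of the errors
$x_i-x_0$, $i=1,\dots,N$. \emph{Consensus} means that
$\tilde x(t)\to0$ for all initial states.

The communication graph has weights $a_{ij}\ge0$, with $a_{ii}=0$ and
with $a_{ij}>0$ exactly when follower $i$ hears agent $j$. For
$i\ge1$ put
\[
d_i=\sum_{j=0}^Na_{ij},\quad w_{ii}=\frac1{1+d_i},\quad
w_{ij}=\frac{a_{ij}}{1+d_i}\ \ (j\ne i),
\]
so that $\sum_{j=0}^Nw_{ij}=1$. With
$\mathcal D_{ff}=\operatorname{diag}(d_1,\dots,d_N)$, define
\begin{gather*}
L_{ff}=\mathcal D_{ff}-[a_{ij}]_{i,j=1}^N,\qquad
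\bar L=(I+\mathcal D_{ff})^{-1}L_{ff},\\
W=[w_{ij}]_{i,j=1}^N=I-\bar L .
\end{gather*}

\begin{assum}\label{as:graph}
The leader is the root of a directed spanning tree, and $a_{ij}=a_{ji}$
for all $i,j\ge1$.
\end{assum}

In an offline experiment, agent $i$ records
\begin{align*}
U_{i-}&=\begin{bmatrix}u_i(0)&\cdots&u_i(T-1)\end{bmatrix},\\
X_{i-}&=\begin{bmatrix}x_i(0)&\cdots&x_i(T-1)\end{bmatrix},\\
X_{i+}&=\begin{bmatrix}x_i(1)&\cdots&x_i(T)\end{bmatrix}.
\end{align*}
In the absence of noise, $X_{i+}=AX_{i-}+BU_{i-}$.

\begin{assum}\label{as:rank}
For each agent that records data, the rows of
$\left[\begin{smallmatrix}U_{i-}\\X_{i-}\end{smallmatrix}\right]$ are
linearly independent.
\end{assum}

In this section the followers record data and run the protocol
\begin{subequations}\label{eq:prot1}
\begin{align}
u_i(t)&=K_i(t)\sum_{j=0}^Nw_{ij}\big(x_i(t)-x_j(t)\big),\\
K_i(t+1)&=K_i(t)+\mathcal O\sum_{j=1}^N\frac{a_{ij}}{1+z}
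\big(K_i(t)-K_j(t)\big),\label{eq:sync1}
\end{align}
\end{subequations}
where $z=\max_i\sum_{j=1}^Na_{ij}$.

\begin{prob}\label{pr:1}
Choose $\mathcal O$ and, from the data of each follower $i$, a gain
$K_i(0)$ so that \eqref{eq:prot1} brings the agents \eqref{eq:agents} to
consensus.
\end{prob}

\subsection{Data-driven control design}

We recall the design of \cite{CJL}. Follower $i$ picks a weight $Q_i>0$
and solves
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\Gamma_i}\ &\tr(Q_iX_{i-}\Gamma_i)\\
\text{s.t. }&
\begin{bmatrix}X_{i-}\Gamma_i-I&X_{i+}\Gamma_i\\
(X_{i+}\Gamma_i)^\top&X_{i-}\Gamma_i\end{bmatrix}\ge0,\quad
X_{i-}\Gamma_i\ge I.
\end{aligned}
\end{equation}
From a minimizer it forms
\begin{equation}\label{eq:gain}
\begin{aligned}
K_i(0)&=U_{i-}\Gamma_i(X_{i-}\Gamma_i)^{-1},\\
M_i&=X_{i+}\Gamma_i(X_{i-}\Gamma_i)^{-1}=A+BK_i(0),\\
\mathcal X_i&=X_{i+}G_i=BK_i(0),
\end{aligned}
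\end{equation}
where $G_i$ is any solution of $U_{i-}G_i=K_i(0)$, $X_{i-}G_i=0$. It
then obtains $P_i$ from
\begin{equation}\label{eq:sdpP}
\max_{P_i}\ \tr(P_i)\quad\text{s.t. }\
0\le P_i\le Q_i+M_i^\top P_iM_i .
\end{equation}
With $P=\sum_{i=1}^NP_i$, set
\begin{align*}
\mathcal R&=\sum_{i=1}^N\big[\mathcal X_i^\top P_i\mathcal X_i
+(M_i-\mathcal X_i)^\top(P-P_i)(M_i-\mathcal X_i)\big],\\
\mathcal F&=\sum_{i=1}^N(Q_i+P-P_i),\qquad
\kappa=\sigma_{\max}(\mathcal F^{-1/2}\mathcal R\mathcal F^{-1/2}).
\end{align*}
The consensus region of \cite{CJL} is
$\mathcal Y=\{\eta\in\mathbb C:\kappa|\eta-1|^2<1\}$. The last assertion
of the following theorem contains \cite[Theorem~3]{CJL}.

\begin{thm}\label{th:free}
Let Assumption \ref{as:rank} hold and let $B$ be invertible. Then
\eqref{eq:sdp} has a minimizer, and every minimizer gives
$K_i(0)=-B^{-1}A$. For any graph and any $\mathcal O$, the protocol
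\eqref{eq:prot1} with these gains solves Problem \ref{pr:1} if and only
if
\begin{equation}\label{eq:exact}
\rho(I-\bar L)\,\rho(A)<1 .
\end{equation}
In particular, it does so whenever the spectrum of $\bar L$ lies in
$\mathcal Y$.
\end{thm}

\begin{proof}
Since $X_{i-}\Gamma_i\ge I$ and $Q_i>0$, the cost in \eqref{eq:sdp} is
at least $\tr(Q_i)$, with equality only if $X_{i-}\Gamma_i=I$. This
bound is attained: Assumption \ref{as:rank} provides a $\Gamma_i$ with
$X_{i-}\Gamma_i=I$ and $U_{i-}\Gamma_i=-B^{-1}A$, which is feasible
because $X_{i+}\Gamma_i=0$. At every minimizer, therefore, the upper
left block of the LMI vanishes. Positive semidefiniteness forces the
off-diagonal block to vanish too, that is, $M_i=A+BK_i(0)=0$.

The initial gains are thus equal, and \eqref{eq:sync1} never changes
them. The closed loop is $x_i(t+1)=A\sum_{j=0}^Nw_{ij}x_j(t)$, or
\[
\tilde x(t+1)=(W\otimes A)\,\tilde x(t).
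\]
As $\rho(W\otimes A)=\rho(W)\rho(A)$, consensus is equivalent to
\eqref{eq:exact}.

Finally, $M_i=0$ gives $\mathcal X_i=-A$ and, by \eqref{eq:sdpP},
$P_i=Q_i$. Hence $\mathcal R=NA^\top PA$, $\mathcal F=NP$, and
\[
\kappa=\sigma_{\max}(P^{1/2}AP^{-1/2})^2\ge\rho(A)^2 .
\]
If the spectrum of $\bar L$ lies in $\mathcal Y$, then
$\kappa\,\rho(I-\bar L)^2<1$, and \eqref{eq:exact} follows.
\end{proof}

\begin{rem}
This argument takes the place of Theorems 1 and 2, Lemmas 1--3, and the
closing perturbation step in the proof of \cite[Theorem~3]{CJL}. That
proof is built to handle unequal gains, which exact minimizers never
produce under the hypotheses of the theorem. In model-based control it
is well known that an invertible $B$ reduces Riccati-type thresholds to
$\rho(A)$; see, e.g., \cite{Schenato}. For noninvertible $B$, a
different region is announced without proof in \cite[Remark~1]{CJL}. It
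is not part of the theorem, and we do not treat it.
\end{rem}

\section{Localized Consensus with Noisy Data}\label{sec:noisy}

\subsection{Problem formulation}

From now on $B$ need not be invertible. In this section all $N+1$ agents
record data, and the experiments are disturbed:
\[
X_{i+}=AX_{i-}+BU_{i-}+D_i,\quad i=0,\dots,N.
\]
As in \cite{CJL}, the system to be controlled is still
\eqref{eq:agents}.

\begin{assum}\label{as:noise}
For a known symmetric matrix
$\mathcal N=\left[\begin{smallmatrix}N_{11}&N_{12}\\
N_{21}&N_{22}\end{smallmatrix}\right]$ with $N_{11}>0$ and $N_{22}<0$,
each $D=D_i$ obeys
\begin{equation}\label{eq:noise}
\begin{bmatrix}I&D\end{bmatrix}\mathcal N
\begin{bmatrix}I&D\end{bmatrix}^\top\ge0 .
\end{equation}
\end{assum}

Let $\mathcal Q_i$ be the set of pairs $(A,B)$ whose residual
$D=X_{i+}-AX_{i-}-BU_{i-}$ satisfies \eqref{eq:noise}. It contains the
true pair. The leader keeps its gain $K_0(t)=K_0(0)$, and the followers
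run
\begin{subequations}\label{eq:prot2}
\begin{align}
u_i(t)&=\alpha K_i(t)\sum_{j=0}^Na_{ij}\big(x_i(t)-x_j(t)\big),\\
K_i(t+1)&=K_i(t)+\sum_{j=0}^Nw_{ij}\big(K_j(t)-K_i(t)\big).
\label{eq:sync2}
\end{align}
\end{subequations}
The data of agent $i$ are \emph{informative for consensus} if they yield
a gain $K_i(0)$ for which $I\otimes A+\alpha L_{ff}\otimes BK_i(0)$ is
Schur stable for every $(A,B)\in\mathcal Q_i$.

\begin{prob}\label{pr:2}
Choose $\alpha$ and, from the noisy data of each agent $i$, a gain
$K_i(0)$ so that \eqref{eq:prot2} brings the agents \eqref{eq:agents} to
consensus.
\end{prob}

\subsection{Data-driven control design}

The next lemma is familiar from distributed observers
(cf.\ \cite{Huang}). We include its proof.

\begin{lem}\label{lem:conv}
(i) If the leader is the root of a directed spanning tree, then
$\rho(W)<1$, and \eqref{eq:sync2} gives $K_i(t)\to K_0(0)$ for all
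initial gains.

(ii) If $H(t)\to H$ and $H$ is Schur stable, then every solution of
$y(t+1)=H(t)y(t)$ tends to zero.
\end{lem}

\begin{proof}
(i) Let $Wv=\mu v$ with $v\ne0$, and put $v_0=0$. Among the nodes that
maximize $|v_i|$, take one closest to the root. Its parent $k$ in the
tree has $w_{ik}>0$ and $|v_k|<|v_i|$, so
$|\mu||v_i|\le\sum_{j=0}^Nw_{ij}|v_j|<|v_i|$. Thus $\rho(W)<1$. Each
step of \eqref{eq:sync2} multiplies the stack of the differences
$K_i(t)-K_0(0)$ by $W\otimes I$, so they tend to zero.

(ii) Choose an induced norm and a number $q$ with $\|H\|<q<1$. Then
$\|y(t+1)\|\le q\|y(t)\|$ for all large $t$.
\end{proof}

Under Assumption \ref{as:graph}, the matrix
$L_{ff}=(I+\mathcal D_{ff})(I-W)$ is nonsingular by (i). It is also
symmetric and diagonally dominant with positive diagonal, so its
eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_N$. Put
\[
\alpha=\frac2{\lambda_1+\lambda_N},\qquad
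\nu=\frac{\lambda_N-\lambda_1}{\lambda_N+\lambda_1},
\]
so that $|\alpha\lambda_k-1|\le\nu$ for all $k$. Define
\[
S_i=\begin{bmatrix}
\Phi_i-\gamma_iI&0&0&0&0&0\\
0&0&0&\Phi_i&0&0\\
0&0&-\tau\nu^2I&F_i&0&0\\
0&\Phi_i&F_i^\top&\Phi_i&F_i^\top&0\\
0&0&0&F_i&\tau I&0\\
0&0&0&0&0&I\end{bmatrix},
\]
\[
Z_i=\begin{bmatrix}I&0&0&0&0&0\\
X_{i+}^\top&-X_{i-}^\top&-U_{i-}^\top&0&0&0\end{bmatrix}^\top .
\]

\begin{thm}[{\cite[Theorem~4]{CJL}}]\label{th:noisy}
Let Assumptions \ref{as:graph} and \ref{as:noise} hold. Suppose that
matrices $\Phi_i>0$, $F_i$ and scalars $\epsilon_i\ge0$, $\gamma_i>0$,
$\tau>0$ satisfy
\begin{equation}\label{eq:lmi}
S_i-\epsilon_iZ_i\mathcal NZ_i^\top>0,\quad i=0,\dots,N.
\end{equation}
Then the data of every agent are informative for consensus, and
\eqref{eq:prot2} with the above $\alpha$ and $K_i(0)=F_i\Phi_i^{-1}$
solves Problem~\ref{pr:2}.
\end{thm}

\begin{proof}
Fix $i$, a pair $(A,B)\in\mathcal Q_i$ with residual $D$, and an
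eigenvalue $\lambda_k$. Put $\Delta=\alpha\lambda_k-1$,
$M=A+\alpha\lambda_kBK_i(0)$, and
\[
V=\begin{bmatrix}I&A&B&-M&\Delta B&0\end{bmatrix}.
\]
Then $V$ has full row rank and $VZ_i=\begin{bmatrix}I&D\end{bmatrix}$,
so \eqref{eq:lmi} and \eqref{eq:noise} give $VS_iV^\top>0$. In this
product, the off-diagonal blocks of $S_i$ contribute
\[
-(A\Phi_i+BF_i+\Delta BF_i)M^\top=-M\Phi_iM^\top
\]
and its transpose. Adding the diagonal blocks, we get
\[
0<\Phi_i-M\Phi_iM^\top-\gamma_iI-\tau(\nu^2-\Delta^2)BB^\top .
\]
Since $|\Delta|\le\nu$, it follows that $M\Phi_iM^\top<\Phi_i$, so $M$
is Schur stable. This holds for every $k$, which proves informativity.

By Lemma \ref{lem:conv}(i), the matrix of the error dynamics of the true
system tends to $I\otimes A+\alpha L_{ff}\otimes BK_0(0)$. This limit is
Schur stable by the case $i=0$, and Lemma \ref{lem:conv}(ii) gives
consensus.
\end{proof}

\begin{rem}
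The first three blocks of $V$ are those of the easy direction of the
matrix S-lemma \cite{Slemma}, and the parameter $\Delta$ is taken from
\cite{CJL}. The blocks $-M$ and $\Delta B$ replace the Schur complements
and the robust stability lemma. They also bypass the intermediate
inequality (28) of \cite{CJL}, which has a zero diagonal block and so
cannot hold strictly as displayed.
\end{rem}

\section{Localized Consensus with Leader's Data}\label{sec:leader}

Suppose now that only the leader records data, free of noise. The links
among followers may be directed. The leader carries out
\eqref{eq:sdp}--\eqref{eq:sdpP} for $i=0$. We write $K_0$ for its gain
and drop the index from $Q_0$, $\Gamma_0$, $M_0$, $\mathcal X_0$, and
$P_0$. The followers run
\begin{equation}\label{eq:prot3}
u_i(t)=c_i(t)K_i(t)\sum_{j=0}^Nw_{ij}\big(x_i(t)-x_j(t)\big),
\end{equation}
where both the matrices $K_i(t)$ and the scalars $c_i(t)$ follow the
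rule \eqref{eq:sync2} from arbitrary initial values. The leader holds
$K_0$ and $c_0$ fixed.

\begin{prob}\label{pr:3}
Choose $c_0$ and, from the leader's data, a gain $K_0$ so that
\eqref{eq:prot3} brings the agents \eqref{eq:agents} to consensus.
\end{prob}

\begin{thm}[{\cite[Theorem~5]{CJL}}]\label{th:leader}
Let the leader be the root of a directed spanning tree, let its data
satisfy Assumption \ref{as:rank}, and let $\Gamma$ minimize
\eqref{eq:sdp}. Then \eqref{eq:sdpP} has a unique solution $P$, and
$P>0$. Put
$\theta=\sigma_{\max}(Q^{-1/2}\mathcal X^\top P\mathcal XQ^{-1/2})$. If
the spectrum of $\bar L$ lies in a disk with center $h_0>0$ and radius
$r_0$, where $\theta r_0^2<h_0^2$, then \eqref{eq:prot3} with
$c_0=1/h_0$ solves Problem~\ref{pr:3}.

If $B$ has full column rank, so that the Riccati equation
\begin{equation}\label{eq:are}
P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q
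\end{equation}
is defined, then $P$ is its only positive definite solution and
$K_0=-(B^\top PB)^{-1}B^\top PA$.
\end{thm}

\begin{proof}
Substitute $\Xi=X_{0-}\Gamma$ and $K=U_{0-}\Gamma\Xi^{-1}$. By
Assumption \ref{as:rank} and a Schur complement, \eqref{eq:sdp}
minimizes $\tr(Q\Xi)$ over all $K$ and $\Xi>0$ with
\[
\Xi\ge I+(A+BK)\Xi(A+BK)^\top .
\]
Let $(K_0,\Xi)$ be the given optimal pair. Then $M=A+BK_0$ is Schur
stable, and $P=\sum_{t\ge0}(M^\top)^tQM^t>0$ satisfies
$P=Q+M^\top PM$. Iterating the constraint of \eqref{eq:sdpP} shows that
every feasible matrix is at most $P$. So $P$ is the unique maximizer.

We claim that
\begin{equation}\label{eq:orth}
B^\top PM=0 .
\end{equation}
Project the columns of $M$ onto the range of $B$ in the inner product
defined by $P$. This gives $M=M'+E$ with $E=BJ$ for some $J$ and
$B^\top PM'=0$, whence
\[
P-M'^\top PM'=Q+E^\top PE .
\]
Thus $M'=A+B(K_0-J)$ is Schur stable. Let $\Xi'\ge I$ solve
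$\Xi'=I+M'\Xi'M'^\top$. The pair $(K_0-J,\Xi')$ is feasible, so
\begin{align*}
\tr\big((Q+E^\top PE)\Xi'\big)
&=\tr\big(P(\Xi'-M'\Xi'M'^\top)\big)\\
&\le\tr\big(P(\Xi-M\Xi M^\top)\big)\\
&=\tr(Q\Xi)\le\tr(Q\Xi').
\end{align*}
Hence $E=0$, which is \eqref{eq:orth}.

Let $\eta=c_0\lambda$ for an eigenvalue $\lambda$ of $\bar L$. Then
$|\eta-1|\le r_0/h_0$, so $\theta|\eta-1|^2<1$. Write
$A+\eta BK_0=M+(\eta-1)\mathcal X$. By \eqref{eq:orth} the cross terms
vanish in
\begin{multline*}
(A+\eta BK_0)^HP(A+\eta BK_0)-P\\
=|\eta-1|^2\mathcal X^\top P\mathcal X-Q\le(\theta|\eta-1|^2-1)Q<0 .
\end{multline*}
Therefore $I\otimes A+c_0\bar L\otimes BK_0$ is Schur stable. By Lemma
\ref{lem:conv}(i), applied to $K_i$ and to $c_i$, it is the limit of the
matrix of the error dynamics. Lemma \ref{lem:conv}(ii) gives consensus.

If $B$ has full column rank, \eqref{eq:orth} gives the formula for $K_0$
and also $P=Q+A^\top PM$, which is \eqref{eq:are}. Let $\hat P>0$ be any
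solution of \eqref{eq:are}, and put
$\hat M=A-B(B^\top\hat PB)^{-1}B^\top\hat PA$. Then
$B^\top\hat P\hat M=0$ and $\hat P=Q+\hat M^\top\hat P\hat M$, so
$\hat M$ is Schur stable. The columns of $M-\hat M$ lie in the range of
$B$, so orthogonality gives $\hat P\le Q+M^\top\hat PM$ and
$P\le Q+\hat M^\top P\hat M$. Iterating these yields
$\hat P\le P\le\hat P$.
\end{proof}

\begin{rem}
The change of variables is due to \cite{DePersis}, the passage from $M$
to $M'$ is one step of Hewer's policy iteration \cite{Hewer}, and the
estimate on the disk is that of \cite{Movric}. Taken in this order, they
require neither semidefinite duality nor an existence theorem for
\eqref{eq:are}. The positivity of $h_0$ is implicit in \cite{CJL}.
\end{rem}

\section{Examples}\label{sec:ex}

The agents simulated in \cite[Section~V]{CJL} have
\[
A=0.707\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B=0.2I .
\]
For any full-rank noise-free data and any weights $Q_i>0$, Theorem
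\ref{th:free} gives
\[
K_i(0)=3.535\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}.
\]
The five distinct noise-free gains listed there therefore do not come
from exact minimizers of \eqref{eq:sdp}. Since $\rho(A)\le1$, condition
\eqref{eq:exact} and Lemma \ref{lem:conv}(i) show that the exact gain
achieves consensus on every graph with a spanning tree rooted at the
leader, whatever the edge weights.

The next example shows that \eqref{eq:exact} is strictly weaker than the
condition involving $\mathcal Y$. Take $N=1$, $a_{10}=1/2$, $B=Q_1=I$,
and $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Then
$\bar L=1/3$ and $\kappa=(3+\sqrt5)/2>9/4$, so
$\bar L\notin\mathcal Y$. Yet $\rho(I-\bar L)\rho(A)=2/3$, and consensus
is reached.

\section{Conclusion}\label{sec:end}

We have proved the three consensus theorems of \cite{CJL} by elementary
linear algebra. With full-rank noise-free data and an invertible input
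matrix, all optimal local gains equal $-B^{-1}A$, and consensus holds
exactly when $\rho(I-\bar L)\rho(A)<1$. Under their original hypotheses,
the theorems for noisy data and for the leader's data follow from one
congruence and one projection, respectively, together with a short
convergence lemma. An exact consensus condition for \eqref{eq:prot1}
with noninvertible $B$ and unequal weights $Q_i$ is left for future
work.

\end{document}
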